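# Stacked conformal prediction with finite forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a stack of bagged base-learners can fit and calibrate its meta-learner on the same held-out predictions, and then predict with base-learners refitted on all $n$ observations, with no assumption on the algorithms being bagged or on the law of the i.i.d. data. For $N$ bagged models, bags of size $s\ge n/2$, and a geometrically simple meta-learner of VC dimension $v$, the worst-case coverage error of the leave-one-out stack is of order $\min\{1,\sqrt{vN/(n-s)}\}$, up to logarithms. Past this threshold, the coverage of the least-squares conformal stack can tend to zero, even for very stable base-learners.

**Keywords:** Conformal prediction, stacking, bagging, algorithmic stability, training-conditional coverage.

## 1. Introduction

Full conformal prediction (Vovk et al., 2005) pays for exact validity with repeated training, and split conformal prediction (Papadopoulos et al., 2002) pays with a calibration sample. Marques F. (2025) proposed to avoid both costs through stacking (Wolpert, 1992; Breiman, 1996): compute out-of-fold predictions, conformalize a simple meta-learner on them, and refit the base-learners on all the data. The guarantee for this *feasible stack* assumes that its conformity scores are close to those of an oracle stack that has seen the future response. It also carries an unevaluated term for near-ties among the scores. Neither quantity is bounded there for any base-learner.

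Related guarantees leave this gap open. The jackknife+ (Barber et al., 2021), its bagged version (Kim et al., 2020), the tournament correction (Bhattacharyya et al., 2026), and the split conformalized Super Learner (Wu et al., 2026) change the prediction set and have worst-case level $1-2\alpha$. Cho and Awan (2026) rely on differentially private training. The closest results are those of Soloff et al. (2024), who show that bagging stabilizes any algorithm, and Liang and Barber (2023), who deduce training-conditional coverage of the jackknife+. That deduction needs bounded predictions, many bags, and either inflated intervals or a bounded response density. It does not allow a meta-learner fitted to the held-out predictions, and we will see that its conclusion can fail when one is added.

Here we determine when the feasible stack is valid for every distribution and every algorithm being bagged. For Random Forests (Breiman, 2001) and leave-one-out predictions, the answer is, up to logarithms, that *the number of trees times the dimension of the meta-learner must be small relative to the sample size*. The guarantee is at level $1-\alpha$, holds conditionally on the training sample, and requires no moments, densities or inflation. The reason is that the Monte Carlo noise of a finite forest hides which units were left out. Adding trees removes this protection, although it improves the usual stability bounds.

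Several ingredients are borrowed. Blanc (2023) showed that a short message computed from a random subsample reveals little about the sample. Our entropy calculation follows the proof of Chang's inequality by Impagliazzo et al. (2014). The dyadic deletion of units comes from Feldman and Vondrák (2019) and Bousquet et al. (2020). Our counterexamples build on the leakage of leave-one-out target means described by Prokhorenkova et al. (2018).

Section 2 defines the stack. Section 3 shows that every finite forest is stable in law, and Section 4 derives the coverage guarantee. Section 5 treats linear meta-learners and gives the matching lower bound. Section 6 shows that the remaining conditions are needed and examines the nearest-neighbor meta-learner. Section 7 states what is left open.

## 2. Stack of forests

Let $U_i=(X_i,Y_i)$, for $i=1,\dots,n+1$, be i.i.d. with law $P$, with $Y_i\in\mathbb R$ and $n\ge3$. The training sample is $T=(U_1,\dots,U_n)$. Fix a bag size $1\le s<n$ and put $\bar s=n-s$.

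A *tree* is a real-valued prediction function, produced by an arbitrary measurable algorithm from a bag of $s$ distinct training units and a random seed. The word is only shorthand: a tree may be a boosted model or a neural network. The $m$-th base-learner, for $m=1,\dots,M$, is a *forest*, the average of $N_m$ trees. All bags are drawn uniformly, and all bags and seeds are independent. A fixed function of $x$, such as a raw feature, may also serve as a base-learner, with $N_m=0$. The total number of trees is $N=N_1+\dots+N_M\ge1$.

For $J\subset\{1,\dots,n\}$ with $|J|\le\bar s$, let $\hat\mu_J(x)\in\mathbb R^M$ be the vector of predictions when the bags are drawn from the units outside $J$. The bag size does not change with $J$.

Divide the training units at random into $K$ folds of equal size. We consider two ways to compute the second-level features $Z_1,\dots,Z_n$. In each, $t$ is the number of units excluded from the bags behind a given $Z_i$.

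* **Fold design** ($t=n/K$). For each fold $J$, grow an independent copy of $\hat\mu_J$ and set $Z_i=\hat\mu_J(X_i)$ for $i\in J$. This is the feasible stack of Marques F. (2025).
* **Out-of-bag design** ($t=1$). For each fold and each $m$, grow an independent sequence of trees with bags drawn from all $n$ units. For $i$ in the fold, $Z_{i,m}$ averages the first $N_m$ trees whose bags omit $i$. Given $T$, the vector $Z_i$ has the law of $\hat\mu_{\{i\}}(X_i)$.

The second design adapts out-of-bag calibration (Johansson et al., 2014). With high probability it needs $O((n/\bar s)(N_m+\log n))$ trees per fold and base-learner. We assume $t\le\bar s/2$ throughout. In both designs, $Z_{n+1}=\hat\mu_\emptyset(X_{n+1})$ comes from fresh forests grown on the whole training sample.

We describe a calibrated meta-learner by a region $\hat H\subset\mathbb R^M\times\mathbb R$, chosen from a fixed class $\mathcal H$. The choice may depend in any way on $T$ and $Z_1,\dots,Z_n$. The prediction set is
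$$C_{n+1}=\{y:(Z_{n+1},y)\in\hat H\}.$$
For a fixed region $H$, define the apparent and the true coverage by
$$\hat P(H)=\frac1n\sum_{i=1}^n\mathbf 1\{(Z_i,Y_i)\in H\},\qquad P_T(H)=\Pr\big((Z_{n+1},Y_{n+1})\in H\mid T\big).$$
Thus $P_T(\hat H)=\Pr(Y_{n+1}\in C_{n+1}\mid T,\hat H)$. This probability is over the future pair and the randomness of the final forests.

A Borel region is *$r$-simple* if every line parallel to one of the first $M$ axes meets it in a union of at most $r$ intervals. Convex regions are $1$-simple. We write $\Lambda=\log(nNr)$, use $C$ for universal constants that may change from line to line, and take suprema over $\mathcal H$ to be measurable.

## 3. Stability in law

A meta-learner can magnify an arbitrarily small change in its inputs, so a bound on the size of that change is not enough. We compare distributions instead. For $u=(x,y)$, let
$$G_J(u,H)=\Pr\big((\hat\mu_J(x),y)\in H\mid T\big),$$
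which does not depend on the units in $J$. All proofs are in the Appendix.

**Proposition 1.** *Fix any values of $T$ and $u$, a set of units $J_0$, and an integer $a\ge1$ with $|J_0|\le a\le\bar s/2$. Let $J$ be uniform among the sets of $a$ units that contain $J_0$. Then*
$$\mathbb E\,\sup_H\big|G_J(u,H)-G_{J_0}(u,H)\big|^2\le C\,\frac{aN\Lambda}{\bar s},$$
*where the supremum is over all $r$-simple regions.*

The bound involves no scale for the predictions. It applies directly to probabilities of regions, so near-ties need no separate treatment.

## 4. Validity of the feasible stack

The main result says that the second-level sample represents the future pair, uniformly over $\mathcal H$.

**Theorem 2.** *Let $\mathcal H$ be a class of $r$-simple regions with VC dimension at most $v$, where $v\ge1$. Define*
$$\Delta=\sup_{H\in\mathcal H}|\hat P(H)-P_T(H)|,\qquad \varepsilon=C\left(\Lambda^2\sqrt{\frac{vN}{\bar s}}+\sqrt{\frac{v\Lambda}{K}}+\sqrt{\frac{tN\Lambda}{\bar s}}\right).$$
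*For every $P$ and all tree algorithms, $\mathbb E\Delta\le\varepsilon$. If $t=1$, then also $\Pr(\Delta>\varepsilon)\le n^{-v}$. In particular, every meta-learner with $\hat P(\hat H)\ge1-\alpha$ satisfies*
$$\Pr(Y_{n+1}\in C_{n+1})\ge1-\alpha-\varepsilon.$$
*For $t=1$, the same statements hold, with $n$ in place of $\bar s$, when every bag is a bootstrap sample of $n$ draws.*

If $t=1$ and $K\ge\bar s/N$, the first term of $\varepsilon$ dominates. This includes the leave-one-out stack, $K=n$. Because the bound is uniform, the stacking weights, the scale model and the threshold may all be tuned on the same $n$ pairs. Because it is two-sided, it also limits overcoverage.

The dependence on $r$ is only logarithmic. Suppose that the regions are defined by a fixed Boolean combination of $n^{O(1)}$ polynomial inequalities of bounded degree, with $D$ real parameters. Then $\log r=O(\log n)$, and $v=O(D\log n)$ by Goldberg and Jerrum (1995). This covers decision trees of limited size and nearest-prototype rules.

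## 5. Linear meta-learners

Let $k=\lceil(1-\alpha)(n+1)\rceil$ and assume $k\le n$. An *affine band* is a region
$$\{(z,y):\beta_0+\beta^\top z\le y\le\gamma_0+\gamma^\top z\}.$$
Such a band results from fitting a linear predictor and a positive linear scale to the $n$ second-level pairs, and taking the $k$-th smallest normalized residual as the threshold. Theorem 2 applies with $r=1$ and $v=O(M)$, however collinear the base-learners are.

The theorem also covers full conformalization of the meta-learner. For each $y$, fit least squares to $(Z_1,Y_1),\dots,(Z_n,Y_n),(Z_{n+1},y)$. Let $\tilde C_{n+1}$ contain $y$ when the last absolute residual is at most the $k$-th smallest of the other $n$. This is the set in Proposition 3 of Marques F. (2025), for the least-squares meta-learner and the absolute-residual score.

**Proposition 3.** *For every $P$ and all tree algorithms, $\Pr(Y_{n+1}\in\tilde C_{n+1})\ge1-\alpha-\varepsilon$, where $\varepsilon$ is evaluated at $r=2$ and $v=\binom{M+3}{2}$.*

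The next result shows that the product of dimension and ensemble size cannot be avoided.

**Theorem 4.** *Let $s\ge n/2$ and $M\ge3$, and put*
$$\sigma^2=\frac1{M-2}\left(\frac{2\bar s}{N}+t-1+\frac{2t^2}{n}\right).$$

*(a) There are a distribution, base-learners, and a rule choosing an affine band with $\hat P(\hat H)\ge k/n$, such that*
$$\Pr(Y_{n+1}\in C_{n+1})\le1-\alpha-c_\alpha\min\{1,1/\sigma\}+C_\alpha/\sqrt n,$$
*where $c_\alpha,C_\alpha>0$ depend only on $\alpha$.*

*(b) If $\sigma\to0$ and $M/n\to0$, there are distributions and base-learners for which $\Pr(Y_{n+1}\in\tilde C_{n+1})\to0$.*

For $t=1$ and $K\ge\bar s/N$, Theorems 2 and 4 therefore place the worst-case coverage loss of affine bands between
$$c_\alpha\min\Big\{1,\sqrt{\frac{MN}{n-s}}\Big\}-\frac{C_\alpha}{\sqrt n}\qquad\text{and}\qquad C\Lambda^2\sqrt{\frac{MN}{n-s}}.$$

The base-learners in part (b) are the raw features and a bagged linear predictor. For fixed $M$ and $t=1$, deleting a unit moves their predictions by only $O_P(1/n)$. The failure has a familiar cause: a leave-one-out mean $(n\bar Y-Y_i)/(n-1)$ is an affine function of $Y_i$, and least squares inverts this function once the Monte Carlo noise is small enough. Stability of the base predictions thus does not supply the score conditions in the earlier guarantee.

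## 6. Limits of the guarantee

The other two terms of $\varepsilon$, and the simplicity condition, also correspond to real failures.

**Proposition 5.** *Consider the fold design with $s\ge n/2$ and $M=1$.*

*(a) If $v,r\ge K$, then $\Delta=1$ almost surely is possible with $N=1$.*

*(b) If $tN/\bar s\to\infty$, then $\mathbb E\Delta\to1$ is possible with $v=r=2$.*

*(c) Without a bound on $r$, $\mathbb E\Delta\to1$ is possible with a single region and $N=\lceil2\log_2n\rceil$.*

Take bags that contain a fixed fraction of the data, at least one half. The fold design then has $\mathbb E\Delta\to0$ in the worst case if $vN/n$, $v/K$ and $N/K$ vanish faster than a power of $1/\Lambda$. It fails if any of the three ratios diverges. The out-of-bag design removes the condition on $N/K$.

For classification, Marques F. (2025) suggests a nearest-neighbor meta-learner. Its VC dimension grows with $n$, and a bounded number of trees is enough to break it. Take labels $\pm1$, and score each second-level point by the fraction of its $k'$ Euclidean nearest neighbors that carry the other label. A point is not its own neighbor, and ties in distance are broken by index.

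**Proposition 6.** *Let $t=1$ and $s=\lceil n/2\rceil$. For every $k'$ and $\epsilon>0$ there is an $N_0$, not depending on $n$, with the following property. For each $N\ge N_0$, there are distributions and two base-learners for which the fully conformalized $k'$-nearest-neighbor meta-learner has coverage at most $1/2+\epsilon+o(1)$ as $n\to\infty$.*

## 7. Concluding remarks

For forests, the stability assumption of stacked conformal prediction can be replaced by conditions on quantities that the user chooses: the numbers of trees and folds, the bag size, and the dimension of the meta-learner.

The guarantee has limits. It uses i.i.d. data, which is more than exchangeability, and a common bag size in all fits. It averages over the seeds of the final forests. We have not optimized the constants or the logarithms. Normalized residuals are covered when they are fitted on the $n$ observed pairs, but not when they are refitted for each candidate response. We also do not know whether the quadratic dimension in Proposition 3 is necessary.

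## Appendix: Proofs

**Proof of Proposition 1.** Number the trees $b=1,\dots,N$. Let $\nu_{b,J}$ be the law of the output of tree $b$ at $x$ when its bag avoids $J$, and put $L=nNr$.

Cut $\mathbb R$ at the quantiles of $\nu_{b,J_0}$ of orders $1/L,\dots,(L-1)/L$. The cut points and the open intervals that they delimit form at most $2L$ cells. Each open cell has $\nu_{b,J_0}$-mass at most $1/L$. To *round* tree $b$ is to replace its output by a fixed point of the same cell. Write $\tilde\nu_{b,J}$ for the rounded law, and set
$$D_b(J)=\mathrm{KL}(\tilde\nu_{b,J}\,\|\,\tilde\nu_{b,J_0}),\qquad D(J)=\sum_bD_b(J).$$

*Step 1: one rounded tree says little about $J$.* Generate $J$ by adding uniformly chosen new units $j_1,j_2,\dots$ to $J_0$. Then draw a bag $S$ outside $J$, and let $Q$ be the rounded output of tree $b$. By symmetry, $S$ is marginally uniform among the bags outside $J_0$, so $Q$ has law $\tilde\nu_{b,J_0}$. In terms of mutual information,
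$$\mathbb ED_b(J)=\mathrm I(j_1,j_2,\dots;Q)=\sum_l\mathrm I(j_l;Q\mid j_1,\dots,j_{l-1}).$$

Condition on $j_1,\dots,j_{l-1}$, and let $n'$ be the number of units not yet deleted. The bag is uniform among these units, and $j_l$ is uniform among the $n'-s$ of them outside the bag. Put $q=1-s/n'$ and $q_j=\Pr(j\notin S\mid Q)$. Then $\sum_jq_j=n'q$ and $\Pr(j_l=j\mid Q)=q_j/(n'-s)$. With $h_2$ the binary entropy,
$$\mathrm I(j_l;Q)=\frac{\mathbb E\sum_jq_j\log(q_j/q)}{n'-s}\le\frac{n'h_2(q)-\mathbb E\sum_jh_2(q_j)}{n'-s}.$$
The inequality adds $\sum_j(1-q_j)\log\frac{1-q_j}{1-q}$, which is nonnegative by the log-sum inequality. Subadditivity of entropy gives
$$\mathbb E\sum_jh_2(q_j)\ge\mathrm{Ent}(S\mid Q)\ge\log\binom{n'}s-\log(2L)\ge n'h_2(q)-\log\big(2L(n+1)\big).$$
Since $n'-s\ge\bar s/2$, summing over $l$ and $b$ yields
$$\mathbb ED(J)\le CaN\Lambda/\bar s.\tag{1}$$

*Step 2: rounding rarely changes membership in $H$.* For probability measures $\mu,\nu$ and an event $A$, we have $(\sqrt{\mu(A)}-\sqrt{\nu(A)})^2\le\mathrm{KL}(\mu\|\nu)$. Hence $\mu(A)\le2\nu(A)+2\,\mathrm{KL}(\mu\|\nu)$.

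Fix $J$ and an $r$-simple $H$, and round the trees one at a time. Given the other outputs, rounded or not, the values of tree $b$ that put the point in $H$ form at most $r$ intervals. Membership is therefore constant on every cell, except for at most $2r$ open ones. These have total $\nu_{b,J_0}$-mass at most $2r/L$, and so $\nu_{b,J}$-mass at most $4r/L+2D_b(J)$.

The trees are independent. Rounding them all thus changes $G_J(u,H)$ by at most $4/n+2D(J)$, and $G_{J_0}(u,H)$ by at most $2/n$. By Pinsker's inequality, the two rounded probabilities differ by at most $\sqrt{D(J)/2}$. A difference of probabilities is at most one, so
$$\sup_H|G_J(u,H)-G_{J_0}(u,H)|\le6/n+3\sqrt{D(J)}.$$
Square this bound and apply (1). ∎

Theorem 2 needs a form of the Vapnik–Chervonenkis relative deviation inequality. Below, $\|\cdot\|_*$ is the $L^{2v\log n}$ norm of a random variable. Its exponent is at least two.

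**Lemma 7.** *Let $G$ be a Markov kernel from the sample space to $\mathbb R^{M+1}$, let $G'$ be another such kernel or zero, and put $f_H=G(\cdot,H)-G'(\cdot,H)$. Let $P_a$ be the empirical measure of $a\le n$ independent draws from $P$. If $\mathcal H$ has VC dimension at most $v$, then*
$$V=\sup_{H\in\mathcal H}\frac{|P_af_H-Pf_H|}{(P_af_H^2+Pf_H^2+n^{-2})^{1/2}}\qquad\text{satisfies}\qquad\|V\|_*\le C\sqrt{\frac{v\log n}{a}}.$$

**Proof.** Let $x\ge6$, suppose that $\sqrt aV>x$, and take a function $f=f_H$ that witnesses this. Draw an independent sample $U'_1,\dots,U'_a$, with empirical measure $P'_a$. By the Chebyshev and Markov inequalities, with probability at least $1/2$ we have both $|P'_af-Pf|\le2\sqrt{Pf^2/a}$ and $P'_af^2\le4Pf^2$. On this event, the vector $w$ with entries $w_i=f(U_i)-f(U'_i)$ satisfies $\|w\|_2^2\le8a(P_af^2+Pf^2)$, and
$$\Big|\sum_iw_i\Big|>(x-2)\sqrt{\|w\|_2^2/8+n^{-2}}\ge\frac{x-2}4\Big(\|w\|_2+\frac2n\Big).\tag{2}$$
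Swapping $U_i$ and $U'_i$ at random shows that the probability that some $H$ satisfies (2) is unchanged when the $w_i$ are multiplied by independent random signs $\epsilon_i$.

Condition on both samples, and let $\lambda$ be the average of the at most $4a$ probability measures that the kernels assign to the sample points. Then $\|w(H)-w(H')\|_1\le4a\,\lambda(H\triangle H')$. Haussler (1995) shows that, under any probability measure, a class of VC dimension at most $v$ has an $\eta$-net of size at most $e(v+1)(2e/\eta)^v$. The vectors $w(H)$ therefore have a $1/n$-net in $\ell_1$ of size at most $n^{Cv}$.

If the signed version of (2) holds, the nearest net point $\tilde w$ satisfies $|\sum_i\epsilon_i\tilde w_i|>\frac{x-2}4\|\tilde w\|_2$. Hoeffding's inequality and a union bound give
$$\Pr(\sqrt aV>x)\le4n^{Cv}e^{-(x-2)^2/32}.$$
Integrating this tail proves the lemma. ∎

**Proof of Theorem 2.** Put $\beta^2=N\Lambda/\bar s$ and $\bar P(H)=\frac1n\sum_iG_{\{i\}}(U_i,H)$. Note that $P_T(H)=PG_\emptyset(\cdot,H)$.

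*Step 1: comparison of $\bar P$ and $P_T$.* Let $P_J$ be the empirical measure of the units in $J$. Let $\mathbb E'$ denote an average over random index sets, with $T$ held fixed. For $J$ uniform of size $a\le\bar s/2$, define
$$\Gamma_a(H)=\mathbb E'\big[(P_J-P)G_J(\cdot,H)\big].$$
Suppose that $2a\le\bar s/2$, and let $J\subset J'$ be uniform nested sets of sizes $a$ and $2a$. Given $J'$, the average of $P_J$ is $P_{J'}$. Therefore
$$\Gamma_a(H)-\Gamma_{2a}(H)=\mathbb E'\big[(P_J-P)f_H\big],\qquad f_H=G_J(\cdot,H)-G_{J'}(\cdot,H).$$

We have $\mathbb E'P_Jf_H^2=\frac1n\sum_i\mathbb E'[f_H(U_i)^2\mid i\in J]$. Given $i\in J$, each of $J$ and $J'$ is uniform among the sets of its size that contain $i$. Proposition 1, with $J_0=\{i\}$ and $u=U_i$, gives $\mathbb E'P_Jf_H^2\le Ca\beta^2$. With $J_0=\emptyset$, it gives $\mathbb E'Pf_H^2\le Ca\beta^2$. Both bounds hold for every $T$ and $H$.

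Let $V_{J,J'}$ be the supremum in Lemma 7 for these functions and the sample indexed by $J$. By the Cauchy–Schwarz inequality,
$$\sup_H|\Gamma_a(H)-\Gamma_{2a}(H)|\le C\sqrt a\,\beta\,\big(\mathbb E'V_{J,J'}^2\big)^{1/2}.$$
Neither $G_J$ nor $G_{J'}$ depends on the units in $J$, so Lemma 7 applies conditionally on the other units. Minkowski's inequality then yields
$$\Big\|\sup_H|\Gamma_a(H)-\Gamma_{2a}(H)|\Big\|_*\le C\beta\sqrt{v\Lambda},\tag{3}$$
a bound that does not depend on $a$.

Let $a^*$ be the largest power of two not exceeding $\bar s/2$. Lemma 7 with $G'=0$ gives $\|\sup_H|\Gamma_{a^*}(H)|\|_*\le C\sqrt{v\Lambda/\bar s}$. Moreover,
$$\bar P(H)-P_T(H)=\Gamma_1(H)+\frac1n\sum_iP\big(G_{\{i\}}(\cdot,H)-G_\emptyset(\cdot,H)\big),$$
and the last term is at most $C\beta$ in absolute value, by Proposition 1. Summing (3) over the powers of two below $a^*$, we obtain
$$\Big\|\sup_H|\bar P(H)-P_T(H)|\Big\|_*\le C\Lambda^2\sqrt{vN/\bar s}.\tag{4}$$

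*Step 2: comparison of $\hat P$ and $\bar P$.* Given $T$ and the folds, $\hat P$ is an average of $K$ independent empirical measures, one per fold. Let $P^\circ$ be its conditional mean. By Sauer's lemma, the vector of their $K$ values at $H$ takes at most $(n+1)^v$ values as $H$ varies. Symmetrization and the maximal inequality for finite classes bound the conditional mean of $\sup_H|\hat P(H)-P^\circ(H)|$ by $C\sqrt{v\Lambda/K}$. The forests of one fold affect this supremum by at most $1/K$, so the bounded differences inequality gives
$$\Big\|\sup_H|\hat P(H)-P^\circ(H)|\Big\|_*\le C\sqrt{v\Lambda/K}.\tag{5}$$

If $t=1$, then $P^\circ=\bar P$. Both claims about $\Delta$ follow from (4), (5), and Markov's inequality in the form $\Pr(\Delta>e\|\Delta\|_*)\le n^{-2v}$.

In the fold design, $P^\circ(H)=\frac1n\sum_iG_{J(i)}(U_i,H)$, where the fold $J(i)$ is uniform among the sets of size $t$ that contain $i$. Proposition 1 gives $\mathbb E\sup_H|P^\circ(H)-\bar P(H)|\le C\sqrt t\,\beta$, and so $\mathbb E\Delta\le\varepsilon$. The coverage bound follows from $P_T(\hat H)\ge\hat P(\hat H)-\Delta$.

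*Step 3: bootstrap bags.* We may assume that $N\le n$ and that $n$ is large, since otherwise $\varepsilon\ge1$. To make $n$ draws with replacement from $n-1$ units, first draw the pattern of ties among the draws, and then fill its $D$ classes with distinct uniformly chosen units. By bounded differences, $D\le3n/4$ except with probability $e^{-cn}$, for a universal $c>0$. Up to this probability, a bootstrap tree is a tree in our sense with $s=\lceil3n/4\rceil$, the pattern being part of the seed.

In the final forests, the pattern comes from $n$ units. The likelihood ratio of the former pattern law to this one is $(n-D)/\mathbb E(n-D)$. The indicators of missed units are negatively correlated, so this ratio has variance at most $1/\mathbb E(n-D)\le4/n$. By Pinsker's inequality, these modifications change $\bar P$ and $P_T$ by at most $C\sqrt{N/n}$ in total variation. Thus (4) holds with $n$ in place of $\bar s$, and Step 2 is unchanged. ∎

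**Proof of Proposition 3.** Write $W_i=(Z_i,Y_i)$ and $\mathcal L(\theta)=\sum_{i\le n}(Y_i-\theta^\top Z_i)^2$. Let $\hat\theta$ minimize $\mathcal L$, and let $A$ be the pseudoinverse of $\sum_{i\le n}Z_iZ_i^\top$. For $w=(z,y)$, define
$$\varphi(w)=\min_\theta\{\mathcal L(\theta)+(y-\theta^\top z)^2\}-\mathcal L(\hat\theta),\qquad\tilde\varphi(w)=\frac{(y-\hat\theta^\top z)^2}{1+z^\top Az}.$$
The rank-one update formula gives $\varphi=\tilde\varphi$ when $z$ is in the span of $Z_1,\dots,Z_n$, and $\varphi=0$ otherwise. Hence $\varphi\le\tilde\varphi$, with equality at $W_1,\dots,W_n$.

Let $c$ be the $k$-th smallest of $\tilde\varphi(W_1),\dots,\tilde\varphi(W_n)$, and put $\hat H=\{\tilde\varphi\le c\}$. Then $\hat P(\hat H)\ge k/n\ge1-\alpha$. This region is defined by one polynomial inequality of degree at most two in $M+1$ variables. Such regions are $2$-simple, and their VC dimension is at most $\binom{M+3}2$, the dimension of the space of these polynomials.

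Suppose that $y\notin\tilde C_{n+1}$. Put $w=(Z_{n+1},y)$, and let $\theta_w$ attain the minimum in $\varphi(w)$. At least $k$ training pairs have a strictly smaller squared residual than $w$ under $\theta_w$. For each of them, using $\theta_w$ as a candidate in the minimum gives $\varphi(W_i)<\varphi(w)$. Therefore $c<\varphi(w)\le\tilde\varphi(w)$, and $w\notin\hat H$. So $\tilde C_{n+1}$ contains the prediction set of $\hat H$, to which Theorem 2 applies. ∎

**Proof of Theorem 4.** Put $g=M-2$. With probability $p$, let $X$ be uniform on $\{-1,1\}^g$, and otherwise let $X=0$. Let $Y$ be standard normal and independent of $X$. The base-learners are the $g$ coordinates of $x$, the indicator $\iota=\mathbf 1\{x=0\}$, and a forest of $N$ trees of the form
$$x\mapsto\frac1s\sum_{j\in S}Y_jX_j^\top x.$$
The forest coordinate is $Z_{i,M}=\sum_jw_{ij}Y_jX_j^\top X_i$, where $Nsw_{ij}$ counts the bags used for unit $i$ that contain $j$. The weights are independent of the data, and $w_{ii}=0$. Define a linear form of the second-level features by
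$$\psi(z)=\frac1g\Big(x^\top\sum_{j\le n}X_jY_j-nz_M\Big).$$
For $i\le n$ with $X_i\ne0$,
$$\psi(Z_i)=Y_i+\frac1g\sum_{j\ne i}(1-nw_{ij})(X_j^\top X_i)Y_j.\tag{6}$$
Given the features and the weights, the second term is centered normal and independent of $Y_i$. Call its variance $\sigma_i^2$.

Put $n'=n-t$. Among the $j\ne i$, there are $t-1$ excluded units, with $w_{ij}=0$. The other $n'$ weights have mean $1/n'$ and variance $(1-s/n')/(Nsn')$. Since $\mathbb E[(X_j^\top X_i)^2\mid X_i]\le g$,
$$\mathbb E[\sigma_i^2\mid X_i\ne0]\le\frac1g\Big(t-1+\frac{t^2}{n'}+\frac{n^2(1-s/n')}{Ns}\Big)\le\sigma^2.\tag{7}$$
The same calculation with no excluded units gives $\mathbb E\psi(Z_{n+1})^2\le\sigma^2$.

*(a)* Take $p=\min\{\alpha,1-\alpha\}/2$, and let $B=\{\iota=0,\ y>0,\ \psi(z)>0\}$. Given $T$ and the final forest, $\psi(Z_{n+1})$ is an odd function of $X_{n+1}$ and is independent of $Y_{n+1}$. Hence $P_T(B)\le p/4$. By (6) and the bivariate normal orthant formula,
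$$\mathbb E\hat P(B)=\frac p4+\frac p{2\pi}\,\mathbb E[\arctan(1/\sigma_1)\mid X_1\ne0].$$
By (7), $\sigma_1\le2\sigma$ with conditional probability at least $3/4$. It follows that
$$\mathbb E[\hat P(B)-P_T(B)]\ge c_\alpha\min\{1,1/\sigma\}.\tag{8}$$

Let $B_\tau=\{\iota=1,\ y\ge\tau\}$. Except with probability $C_\alpha/n$, at most $\min\{k,n-k\}$ training units have $X_i\ne0$. In that case, choose $\tau$ so that $B\cup B_\tau$ contains exactly $k$ second-level pairs, and take the affine band
$$\hat H=\{\tau\iota\le y\le b\,(\psi(z)+\iota)\},$$
with $b>0$ large enough to contain those pairs. In the exceptional case, take a constant band that contains all the pairs.

Outside the exceptional case, $P_T(\hat H)\le P_T(B)+P_T(B_\tau)$. Therefore
$$\mathbb EP_T(\hat H)\le\frac kn-\mathbb E[\hat P(B)-P_T(B)]+\mathbb E\sup_\tau|\hat P(B_\tau)-P_T(B_\tau)|+\frac{C_\alpha}n.$$
Membership in $B_\tau$ depends only on the original i.i.d. pairs. The expected supremum is thus at most $C/\sqrt n$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Now use (8) and $k/n\le1-\alpha+2/n$.

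*(b)* Take $p=1$, so that $\iota$ vanishes and can be dropped. Least-squares residuals are invariant under invertible linear maps of the features, so we may replace $Z_i$ by $(X_i,\psi(Z_i))$ for all $i\le n+1$. By (6) and (7),
$$\sum_{i\le n}(\psi(Z_i)-Y_i)^2=o_P(n).\tag{9}$$
In particular, the training residual sum of squares $\mathrm{RSS}$ is $o_P(n)$.

A matrix with $n$ independent, isotropic, uniformly sub-Gaussian rows and $o(n)$ columns has smallest singular value $\sqrt n(1-o_P(1))$ (Vershynin, 2018, Theorem 4.6.1). This applies to the rows $(X_i,Y_i)$, and by (9) the same estimate holds for our design matrix. The future feature vector $z$ has squared norm $g+o_P(1)$. In the notation of the previous proof, $h=z^\top Az$ is therefore $o_P(1)$.

For a candidate $y$, put $e=y-\hat\theta^\top z$. After refitting, its residual is $e/(1+h)$, and the squared training residuals sum to $\mathrm{RSS}+he^2/(1+h)^2$. If $y\in\tilde C_{n+1}$, at least $n-k+1$ training residuals are as large in absolute value as its own. Hence
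$$(n-k+1-h)\,\frac{e^2}{(1+h)^2}\le\mathrm{RSS}.$$
Since $n-k+1\sim\alpha n$, the set $\tilde C_{n+1}$ lies in an interval of length $o_P(1)$. That interval is independent of the standard normal $Y_{n+1}$, so the coverage tends to zero. ∎

**Proof of Proposition 5.** *(a)* Let the tree output its uniform seed, and let $\mathcal H$ consist of the regions $A\times\mathbb R$ with $|A|\le K$. The $K$ seeds of the folds define a region with $\hat P=1$ and $P_T=0$.

*(b)* Let $Y$ be standard normal, and let each tree output the mean response in its bag. Given the folds and bags, $Z_i-\bar Y$ is centered normal with variance at least $t/n^2$, for $i\le n$. On the other hand, $\mathbb E(Z_{n+1}-\bar Y)^2\le2\bar s/(Nn^2)$. Let $\mathcal H$ consist of the complements of intervals in $z$, and take
$$\hat H=\{|z-\bar Y|>(t\bar s/N)^{1/4}/n\}.$$
The bound on the normal density gives $\mathbb E\hat P(\hat H)\ge1-(\bar s/(tN))^{1/4}$. Chebyshev's inequality gives $\mathbb EP_T(\hat H)\le2(\bar s/(tN))^{1/2}$.

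*(c)* Let $X$ be uniform on $\{1,\dots,n^3\}$. Each tree outputs $\sum_x(N+1)^x$, summed over the distinct feature values in its bag. In base $N+1$, the nonzero digits of $NZ_i$ mark the values found in the union of the bags. Let $H$ be the region in which $Nz$ is a nonnegative integer with fewer than $n$ nonzero digits. Then $\hat P(H)=1$. The future pair lies outside $H$ whenever the training features are distinct and the final bags cover all the units. So $\mathbb EP_T(H)\le1/n+n2^{-N}\le2/n$. ∎

**Proof of Proposition 6.** For a constant $c$, let $X$ be uniform on the categories $1,\dots,\lfloor n/c\rfloor$, and let $Y=\pm1$ be an independent fair sign. The base-learners are the fixed function $3nx$ and a forest of trees
$$x\mapsto\frac{n-1}s\sum_{j\in S}Y_j\mathbf 1\{X_j=x\}.$$
Second-level points in the same category are closer than points in different categories. Suppose that category $x$ has $n_x$ training units, with label sum $\Sigma_x$. Given $T$, the forest coordinate of a unit $i$ in this category has mean $\Sigma_x-Y_i$ and variance at most $2n_x/N$.

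Call a category *good* if it has more than $k'$ units of each label and all its forest coordinates are at distance less than $1/2$ from their means. Given $T$, the second condition fails with probability at most $8n_x^2/N$. In the category of unit $1$, the numbers of other units with each label converge to independent Poisson variables of mean $c/2$, with bounded second moments. We can thus choose $c$, and then $N_0$, so that this category is bad with limiting probability at most $\epsilon\alpha/2$.

By Markov's inequality, with probability at least $1-\epsilon-o(1)$, at least $k$ training units lie in good categories other than that of $X_{n+1}$. In a good category, equal labels are at distance less than one and opposite labels are at distance more than one. These $k$ units therefore have score zero for either candidate label, and the conformal threshold is zero. At most one candidate label has score zero, so the prediction set has at most one element. The event and the set are independent of $Y_{n+1}$, and the coverage is at most $1/2+\epsilon+o(1)$. ∎
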